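# A STAIRCASE OF PERFECT CLASSIFICATION THRESHOLDS FOR FIXED-DEPTH GRAPH NETWORKS ON THE CONTEXTUAL STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much feature signal a message-passing network with a fixed number $L\ge2$ of layers needs to classify every node of the two-class contextual stochastic block model (CSBM). The network may use any attention mechanism, width and precision. We assume that the edge probabilities $p,q$ have bounded ratio, that $\lambda=n(p-q)^2/(2(p+q))\ge\log^4n$, and that the mean degree $\Delta$ satisfies $\Delta^{L-1}\le n^{1-\varepsilon}$. Receptive fields need not resemble trees. We answer two questions.

*When does the best such network match community detection even though the features carry no signal?* There is a sharp threshold, at which an explicit Chernoff information equals $\log\log n$. For $p/q\to1$ it is $|\sqrt p-\sqrt q|=\sqrt{2\log\log n/\Delta^{L-1}}$.

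*When is the best network better than linear graph convolution (GCN)?* For $\Delta^{L-1}\lambda=O(n)$, and outside $L-1$ critical windows, the squared feature signal-to-noise ratio has a threshold of order $\log n/(\Delta^r\lambda^{L-r})$. Here $r$ is the largest index below $L$ with $\Delta^r\lambda^{2(L-r)}/n\to\infty$, and $r=0$ if there is none. This threshold can jump by a polynomial factor $L-1$ times. Linear GCN has threshold $\log n/\lambda^L$ whenever $\lambda^L\le n^{1-\varepsilon}$. The networks that beat it use wide messages.

## 1 INTRODUCTION

Graph attention (GAT) (Veličković et al., 2018) is meant to improve on graph convolution (Kipf & Welling, 2017) by deciding which neighbors to trust. Anonymous (2022) measured the possible gain for one layer on the CSBM. A convolution multiplies the squared signal-to-noise ratio of the features by about $\lambda$. An attention layer that is told which edges are intra-class multiplies it by about $\Delta$, which is much larger when $p$ is close to $q$. Both layers fail when the features are weak enough, even on graphs where community detection succeeds.

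In that work the attention for weak features is supplied by an oracle or by a global clustering algorithm, and the negative results concern a fixed attention function and fixed weights. This leaves open how much of the oracle's gain a network can obtain by itself, and when it catches up with community detection.

We answer both questions for every fixed depth $L\ge2$, under Assumption 1 below. Let $\zeta=\|\boldsymbol\mu\|/\sigma$ be the signal-to-noise ratio of the features, and put

$$K_r=\Delta^r\lambda^{L-r},\qquad \kappa_r=\Delta^r\lambda^{2(L-r)}/n\qquad(0\le r\le L-1).$$

One can read $K_r$ as the gain from $r$ oracle layers and $L-r$ convolutions. Our contributions are the following.

1. *Regime where no network matches community detection.* Theorem 1 shows that every depth-$L$ network fails with high probability if $r\le L-2$, $\kappa_\ell\to0$ for all $\ell>r$, and $\zeta^2K_r=o(\log n)$. Its second part needs no condition on the $\kappa_\ell$. The weights and the attention may depend on the whole feature matrix.
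2. *Regime where a network matches community detection.* Theorem 2 shows that $\zeta^2\min(K_r,n)=\omega(\log n)$ suffices if $r=0$ or $\kappa_r\to\infty$. The classifier runs in polynomial time if $r=0$ or $\kappa_r\ge\log^4n$.
3. *A sharp threshold for uninformative features.* When $n\zeta^2=O(1)$, the partition becomes recoverable at the point where a Chernoff information $J\asymp K_{L-1}/n$ crosses $\log\log n$ (Corollary 1). Just below this point each node can cluster almost the whole graph, but the nodes cannot agree on names for the two classes.
4. *Regimes where GCN is and is not optimal.* If $\lambda^L\le n^{1-\varepsilon}$, the best linear GCN has threshold $\log n/K_0$ (Proposition 1). So no architecture improves its order when $\kappa_1,\dots,\kappa_{L-1}\to0$. Each step of the staircase gains the factor $\Delta/\lambda$ of one oracle layer (Corollary 2).

## 2 Previous work

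The CSBM is studied in Deshpande et al. (2018), and its exact recovery threshold for global algorithms in Abbe et al. (2022). Perfect classification by one convolution or attention layer is analyzed in Baranwal et al. (2021), Fountoulakis et al. (2023) and Anonymous (2022).

For several layers, the closest result is that of Wang et al. (2024). They show that $L$ corrected convolutions succeed when $\zeta^2\gtrsim\log n/\min(\lambda^L,n)$, and the positive half of our Proposition 1 is a variant of their theorem. Related results are in Vinas & Amini (2024) and Chen et al. (2026), and in Ma et al. (2025) for multi-layer GAT. These papers concern particular architectures.

Optimality among all local algorithms has been studied when neighborhoods are trees (Kanade et al., 2016; Mossel & Xu, 2016; Baranwal et al., 2023; Baranwal, 2026). The jumps and the $\log\log n$ threshold found here are caused by cycles in the receptive field, so they do not appear in that setting. Han et al. (2020) study what one node can infer from its two-step view. In our problem all $n$ nodes must be right at once.

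We use several known ideas.

- The condition $\kappa_{L-1}\asymp1$ is the detection scale of the bipartite block model (Florescu & Perkins, 2016). Power iteration on fresh samples was used for that model by Feldman et al. (2015).
- Information percolation is due to Abbe & Boix-Adserà (2020) and Polyanskiy & Wu (2020).
- Agreeing on the names of the classes is a form of non-interactive correlation distillation. For independent noisy copies of a string, Mossel et al. (2006) showed by reverse hypercontractivity that majority is essentially optimal. Our views are dependent and adaptive, and we use a sequential coupling in the style of Marton (1986).
- The walk counting in Lemma 1 follows Erdős et al. (2013) and Wang et al. (2024).

## 3 PRELIMINARIES

Let $y_1,\dots,y_n$ be independent uniform signs. Given $y$, draw independently $\mathbf X_u\sim N(y_u\boldsymbol\mu,\sigma^2\mathbf I)$ and, for $u<v$, $a_{uv}=a_{vu}\sim\mathrm{Ber}(\rho(1+\theta y_uy_v))$. Here and below

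$$\rho=\frac{p+q}2,\quad\theta=\frac{p-q}{p+q},\quad\Delta=n\rho,\quad\lambda=\Delta\theta^2,\quad m=\Delta^{L-1},\quad\tau=\frac{m\lambda}n,\quad s=1+n\zeta^2.$$

For convenience we give the adjacency matrix $A$ the diagonal $a_{uu}=p$. Then $A=\rho\mathbf 1\mathbf 1^T+\rho\theta yy^T+R$, where $R$ has zero diagonal and is centered given $y$. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$, and let $B_t(i)$ be the set of nodes within distance $t$ of $i$.

**Assumption 1.** *The depth $L\ge2$ and $\varepsilon>0$ are fixed, $|\theta|\le1-\varepsilon$, $\lambda\ge\log^4n$ and $m\le n^{1-\varepsilon}$.*

Both $p>q$ and $p<q$ are allowed. Since $n(\sqrt p-\sqrt q)^2\ge\lambda$, community detection succeeds throughout this range (Abbe, 2018). If instead $m\ge n^{1+\varepsilon}$, every node sees the whole graph and depth is no constraint. The letters $c,C$ denote positive constants independent of $n$.

**Definition 1.** *The* view *of node $i$ consists of the entries $a_{uv}$ with $u\in B_{L-1}(i)$ and $v\in[n]$. A* depth-$L$ classifier *outputs signs $f_1,\dots,f_n$, where $f_i$ is a function of the view of $i$, the whole matrix $\mathbf X$, the model parameters and a shared random seed. It* perfectly classifies *if $f=y$, and it* recovers the partition *if $f=\pm y$.*

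Every network that runs $L$ rounds of message passing from $\mathbf X$, including every $L$-layer GAT, is such a classifier. Conversely, a node can collect its view in $L$ rounds using node indices and messages of polynomial size (Loukas, 2020). If $n\zeta^2=O(1)$, no method can tell $y$ from $-y$ with high probability, so recovering the partition is the right goal.

Projecting on $\boldsymbol\mu$, or on any direction if $\boldsymbol\mu=0$, gives scalar features $x=\zeta y+g$ with $g\sim N(0,I)$. The rest of $\mathbf X$ is independent noise, and we regard it as part of the seed.

Let $\psi(t)=\log\big(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big)$ and $w_\pm=(1\pm\theta^{L-1})/2$. Define

$$J=-m\min_{0\le t\le1}\big[w_+\psi(t)+w_-\psi(1-t)\big].$$

This is the Chernoff information for classifying an outside node from its edges to a labeled ball $B_{L-1}(i)$ (compare Abbe & Sandon, 2015).

We have $\psi(0)=\psi(1)=0$ and $\psi''(t)=p_t(1-p_t)\log^2\frac{p(1-q)}{q(1-p)}$, where $p_t=p^tq^{1-t}e^{-\psi(t)}$. Therefore

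$$\psi''\asymp\lambda/n\ \text{ and }\ |\psi|\le C\lambda/n\ \text{ on }[-1,2],\qquad J\asymp\tau.\tag{1}$$

If $\theta\to0$, then $\psi''\sim4\lambda/n$, and hence $J\sim\tau/2\sim m(\sqrt p-\sqrt q)^2/2$.

**Definition 2.** *For a suitable constant $C$ and a suitable uniform $o(1)$, event $\mathcal E$ is the intersection of the following events.*

1. *$\mathcal E_1$: for all $i$ and $t\le L-1$, there are $(1+o(1))\Delta^t$ nodes at distance $t$ from $i$, and a fraction $(1+\theta^t)/2+o(1)$ of them have label $y_i$.*
2. *$\mathcal E_2$: $\|R\|\le C\sqrt\Delta$ and $|\langle\mathbf 1,y\rangle|\le C\sqrt n\log n$.*
3. *$\mathcal E_3$: for all $u$, $(A^ky)_u=(1+o(1))(\theta\Delta)^ky_u$ for $k\le L-1$, and the same holds for $(A^k\Pi y)_u$ for $k\le L$.*
4. *$\mathcal E_4$: $\|A^kb\|\le C\Delta^{k/2}\|b\|$ whenever $k\le L-1$ and $b$ has at most $2\Delta^{L-1-k}$ nonzero entries.*

**Lemma 1.** *Event $\mathcal E$ has probability $1-O(n^{-3})$. This remains true if $\lambda\ge\log^4n$ is weakened to $\lambda=\omega(\log^2n)$.*

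*Proof.* For $\mathcal E_1$, expose the ball one level at a time. Suppose that level $t\le L-2$ is the set $S$. The number of nodes with label $z$ in the next level is binomial, with $(1+o(1))n/2$ trials and success probability $(1+o(1))\sum_{u\in S}\rho(1+\theta y_uz)$. Its mean is $\omega(\log n)$, so Chernoff bounds and induction give $\mathcal E_1$. The bound on $\|R\|$ is Theorem 5.2 of Lei & Rinaldo (2015).

For $\mathcal E_3$, put $\beta=C\sqrt\Delta\log n=o(|\theta|\Delta)$ and $\chi=C\log n/\sqrt n$. We claim that for $0\le j\le L$,

$$\|R^j\mathbf 1\|_\infty,\ \|R^jy\|_\infty\le\beta^j,\qquad|\langle\mathbf 1,R^jy\rangle|/n\le\chi\beta^j.\tag{2}$$

Expand the $2h$-th moment, with $h=\lceil5\log n\rceil$, as a sum over $2h$ walks of length $j$. A term vanishes unless each edge is used at least twice. In that case it has $e\le jh$ distinct edges and is at most $(2\rho)^e$ in absolute value.

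For an entry of $R^j\mathbf 1$ or $R^jy$, the walks share their starting node and visit at most $e$ other nodes. The moment is thus at most $(2jh+1)^{2jh}(2\Delta)^{jh}$.

For $\langle\mathbf 1,R^jy\rangle$, average also over $y$. Flipping the labels on one component of the union of the walks shows that a term vanishes unless every component contains an even number of walks. So there are at most $h$ components and $e+h$ nodes, and the moment is at most $(2h(j+1))^{2h(j+1)}n^h(2\Delta)^{jh}$. Markov's inequality gives (2).

Now expand $A^ky$ into words in the three summands of $A$. The word that uses only $\rho\theta yy^T$ equals $(\theta\Delta)^ky$. By (2), the other words without $\rho\mathbf 1\mathbf 1^T$ have entries $o(|\theta\Delta|^k)$. A word with $\rho\mathbf 1\mathbf 1^T$ contains a factor $\langle\mathbf 1,R^jy\rangle/n$, so its entries are at most $\chi\Delta^k$. This is $o(|\theta\Delta|^k)$ for $k\le L-1$, because $\theta^{-2k}\le m\le n^{1-\varepsilon}$.

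For $A^k\Pi y$ with $k\geq 1$, let $\bar y=\langle\mathbf 1,y\rangle/n$ and apply $A^{k-1}$ to $A\Pi y=\theta\Delta(1-\bar y^2)y+Ry-\bar yR\mathbf 1$. The same expansion has error $o(|\theta\Delta|^k)+O(\chi|\theta|\Delta^k)$, which suffices for $k\le L$.

Finally, $\|Ab\|\le C\sqrt\Delta\|b\|+2\Delta\|b\|_1/\sqrt n$ and $\|Ab\|_1\le3\Delta\|b\|_1$. Hence $\|A^kb\|\le C\Delta^{k/2}\|b\|+C\Delta^k\|b\|_1/\sqrt n$, and Cauchy–Schwarz gives $\mathcal E_4$. □

We also use three known facts.

**Lemma 2.**

1. *(From the decomposition of Efron & Stein, 1981.) Let $F$ be a function of independent variables. Let $T$ be an independent random set that contains each index with probability at most $a$. Then $\mathbf E_T\operatorname{Var}(\mathbf E[F\mid\text{the variables in }T])\le a\operatorname{Var}F$.*
2. *(Witsenhausen, 1975.) For independent pairs $(Y_j,Z_j)$, the maximal correlation of the vectors $Y$ and $Z$ is the largest maximal correlation of a pair.*
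3. *(Abbe & Boix-Adserà, 2020.) Give the nodes of a finite graph independent uniform signs $y$. On each edge $uv$, observe $y_uy_v$ times an independent sign of mean $\delta_{uv}$. Then $\mathbf E\big[\mathbf E[y_iy_o\mid\text{observations}]^2\big]$ is at most the probability that $i$ and $o$ are connected when each edge is open independently with probability $\delta_{uv}^2$.*

## 4 MESSAGE PASSING VS COMMUNITY DETECTION FOR PERFECT CLASSIFICATION

In this section we fix the seed to its best value, so classifiers are deterministic. The node $i$ is uniformly random.

We generate the graph as follows. Draw $G^*\sim G(n,2\rho)$ and independent signs $\xi_{uv}$ of mean $\theta$, independently of $(y,x)$. Call $y_uy_v\xi_{uv}$ the *sign* of the edge $uv$ of $G^*$. The positive edges of $G^*$ then form a graph with the law of $A$.

### 4.1 Warm-up: from one node to all nodes

A lower bound on the error probability of each node does not suffice, because all the errors could occur on one rare event. We first show that the randomness of the edges cannot coordinate the nodes in this way.

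**Lemma 3.** *There is $c_0>0$ such that, for every depth-$L$ classifier, the fraction $F$ of misclassified nodes satisfies $\operatorname{Var}(F\mid y,x)\le n^{-c_0}$ for all $y,x$ and all large $n$.*

*Proof.* Condition on $y$ and $x$. For a list $\Omega$ of nodes, let $\mathcal F_t(\Omega)$ record the entries $a_{uv}$ with $u$ within distance $t-1$ of $\Omega$, and let $\mathcal F_0$ be trivial. Put

$$\phi_t(k)=\mathbf E_\Omega\operatorname{Var}\big(\mathbf E[F\mid\mathcal F_t(\Omega)]\big),$$

where $\Omega$ consists of $k$ independent uniform nodes.

Let $\ell=\lfloor n^{\varepsilon/L}\rfloor$ and $1\le t\le L$. Split a list $\Omega$ of $k\ell\le\ell^L$ nodes into $\ell$ groups $\Omega_1,\dots,\Omega_\ell$ of size $k$. Given $\mathcal F_{t-1}(\Omega)$, the unread entries are independent. Moreover, the set $T_j$ of unread pairs with an endpoint within distance $t-1$ of $\Omega_j$ is determined.

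Let $M$ be the largest number of sets $T_j$ that contain a common pair. Except with probability $n^{-\omega(1)}$, all degrees are at most $4\Delta$. On such a graph, the number of entries of $\Omega$ in a ball of radius $L-1$ is binomial with mean at most $C\ell^Lm/n\le C$. Hence $\mathbf EM\le C\log n$.

Now $\mathcal F_t(\Omega_j)$ is determined by $\mathcal F_{t-1}(\Omega)$ and the entries in $T_j$. The law of total variance and Lemma 2(1), applied conditionally with a uniform $j$, give

$$\phi_t(k)\le\phi_{t-1}(k\ell)+C\log n/\ell.$$

Since $\phi_0=0$, we get $\phi_L(1)\le C\log n/\ell$. The indicator of $f_u\ne y_u$ is determined by $\mathcal F_L(u)$, so

$$\operatorname{Var}F=\frac1n\sum_u\operatorname{Cov}\big(\mathbf E[F\mid\mathcal F_L(u)],\mathbf 1_{f_u\ne y_u}\big)\le\sqrt{\phi_L(1)}.\qquad\square$$

Next we split the view of $i$ into two parts. Let $S=B_{L-1}(i)\setminus B_{L-2}(i)$ and $U=[n]\setminus B_{L-1}(i)$. The *inner data* $\mathcal I$ consist of $i$, the labels on $B_{L-1}(i)$, and the entries of the view outside $S\times U$. The rest of the view consists of the *columns* $(a_{uj})_{u\in S}$ for $j\in U$.

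Given $\mathcal I$, the labels on $U$ are independent, with common law

$$\pi(z)\propto\prod_{u\in B_{L-2}(i)}\big(1-\rho(1+\theta y_uz)\big).$$

The mean $\bar\pi$ of this law satisfies $|\bar\pi|\le C\rho|B_{L-2}(i)|$. Given $(\mathcal I,y,x)$, the columns are independent, and column $j$ has law $P_{y_j}$, where

$$P_z=\bigotimes_{u\in S}\mathrm{Ber}\big(\rho(1+\theta y_uz)\big).$$

If $S$ contains $m_\pm$ nodes of label $\pm1$, then

$$\Psi(t):=\log\sum P_+^tP_-^{1-t}=m_+\psi(t)+m_-\psi(1-t).\tag{3}$$

Taking $t=2$ and $t=-1$ shows that $\chi^2(P_\pm\|P_\mp)\le e^{C\tau}-1$ whenever $|S|\le2m$.

**Lemma 4.** *For every event $\mathcal B$ determined by $(y,x)$, $\mathbf E\big(\Pr[\mathcal B\mid\mathcal I,x]-\Pr[\mathcal B\mid x]\big)^2\le Cm/n$.*

*Proof.* Given $x$, the labels are independent of each other and of $(i,G^*,\xi)$. The inner data are a function of $(i,G^*,\xi)$ and of the labels in the ball of radius $L-1$ around $i$ in $G^*$. This ball contains each node with probability at most $Cm/n$. Apply Lemma 2(1) and Jensen's inequality. □

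### 4.2 Regime where no network matches community detection

**Theorem 1.** *Under Assumption 1, every depth-$L$ classifier recovers the partition with probability $o(1)$ in each of the following cases.*

1. *For some $0\le r\le L-2$, we have $\kappa_\ell\to0$ for all $r<\ell\le L-1$, and $\zeta^2K_r=o(\log n)$.*
2. *For some fixed $\delta>0$, we have $s\,(e^{(1+\delta)J}-1)=o(\log n)$.*

The first case rests on a percolation estimate that accounts for the cycles in the view.

**Lemma 5.** *Suppose that $r\le L-2$ and $\kappa_\ell\to0$ for all $r<\ell\le L-1$. Then every depth-$L$ classifier satisfies*

$$\Pr[f_i\ne y_i\mid x]\ge\tfrac14\exp\big(-C\zeta^2K_r\|x\|^2/n\big).$$

*Proof.* The *level* of a node is its distance from $i$ in $G^*$. Let $H$ consist of the edges of $G^*$ with an endpoint of level at most $L-1$. The view is a function of $i$, $G^*$ and the signs of the edges of $H$. Let $M$ be the posterior mean of $y_i$ given these data and $x$. The conditional error probability is at least $(1-|M|)/2\ge(1-M^2)/4$.

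*Reduction to percolation.* The values $|x_j|$ are independent of $y$. Given them, $\operatorname{sign}(x_j)$ equals $y_j$ times an independent sign of mean $\tanh(\zeta|x_j|)$. We regard it as an observation on an edge from $j$ to a new node $o$, whose label may be fixed to $+1$ by symmetry.

Flipping $y_j$ and $x_j$ together, with $G^*$ and $\xi$ fixed, preserves both the joint law and $M^2$. So $\mathbf E[M^2\mid i,G^*,x]$ depends on $x$ only through the values $|x_j|$.

Open each edge of $G^*$ with probability $\theta^2$, and let $\mathcal C$ be the open cluster of $i$ in $H$. Lemma 2(3), the inequality $1-\tanh^2t\ge e^{-t^2}$ and Jensen's inequality give

$$\mathbf E[1-M^2\mid x]\ge\mathbf E\prod_{j\in\mathcal C}e^{-\zeta^2x_j^2}\ge\exp\big(-\zeta^2\|x\|^2\,\mathbf E|\mathcal C|/n\big).$$

The last step uses $\Pr[j\in\mathcal C]=\mathbf E|\mathcal C|/n$. It remains to prove that $\mathbf E|\mathcal C|\le CK_r$.

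*Paths and anchors.* Nodes of level at most $r$ contribute at most $C\Delta^r\le CK_r$. Every other node of $\mathcal C$ ends an open self-avoiding path $v_0,\dots,v_k$ in $H$ whose levels satisfy $h_0=r$ and $h_t>r$ for $t\ge1$. Let $N_k$ count these paths.

Call $t\ge1$ an *anchor* if no neighbor of $v_t$ on the path has level $h_t-1$. By the definition of $H$, an anchor has level in $\{r+1,\dots,L-1\}$.

Each edge of the path has a lowest endpoint of level at most $L-1$. From that endpoint, descend along the path one level at a time until an anchor or $v_0$ is reached. An anchor $t$ is reached from at most $L-h_t$ edges on each side, and $v_0$ is reached from at most $L-r$ edges. Hence

$$k\le(L-r)+\sum_{t\text{ anchor}}2(L-h_t).\tag{4}$$

In particular, there are at least $(k-L)/(2L)$ anchors.

*Counting.* Give every node of finite positive level a parent one level below it. We enlarge the path to a subgraph of $G^*$. First add the chain of parents from $v_0$ to $i$. Then, for each anchor $t$ in turn, add the chain of parents from $v_t$ until it first meets a node already in the subgraph.

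All the added edges are distinct from the earlier ones. Indeed, the edge from an anchor to its parent is not on the path. It is also not on an earlier chain, since chains stop when they meet the path. Every later edge of the chain has a new endpoint.

A chain from anchor $t$ with $j$ edges has $j-1$ new nodes. It ends at $i$ if $j=h_t$, and otherwise at one of at most $(k+1)(L+1)$ existing nodes. Let $k\le k_0=\lceil\log_2n\rceil$. In a first-moment count, this chain contributes a factor of at most

$$\frac1n\Big((2\Delta)^{h_t}+(k+1)(L+1)\sum_{j<h_t}(2\Delta)^j\Big)\le\frac{2(2\Delta)^{h_t}}n.$$

For a given sequence of levels, the expected number of paths is therefore at most

$$(2\Delta)^r(2\lambda)^k\prod_{t\text{ anchor}}\frac{2(2\Delta)^{h_t}}n\ \le\ 2^{r+k}K_r\prod_{t\text{ anchor}}2^L\kappa_{h_t},$$

where we used (4) and $\lambda\ge1$.

There are at most $3^k$ sequences of levels. The last product has at least $(k-L)/(2L)$ factors, and each is $o(1)$. Thus $\mathbf EN_k\le CK_r2^{-k}$ for $k\le k_0$. A longer path has an initial segment counted by $N_{k_0}$, so

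$$\mathbf E|\mathcal C|\le CK_r+\sum_{k\le k_0}\mathbf EN_k+n\,\mathbf EN_{k_0}\le CK_r.\qquad\square$$

The second case rests on an entropy inequality. Note the order of the arguments on its two sides.

**Lemma 6.** *Let $P_+,P_-$ be positive distributions on a finite set. Put $\gamma=\sum\min(P_+,P_-)$ and*

$$R_0=\min\Big\{\max_\pm\chi^2(P_\pm\|P_\mp),\ \big(1+\max_\pm\mathrm{KL}(P_\pm\|P_\mp)\big)/\gamma\Big\}.$$

*Let $\pi$ be a law on $\{\pm1\}$ with $\pi_\pm\ge1/4$, and let $Q=\pi_+P_++\pi_-P_-$. For any law $\nu$ on $\{\pm1\}^N$, the mixture $P_\nu=\sum_z\nu(z)\bigotimes_jP_{z_j}$ satisfies*

$$\mathrm{KL}(Q^{\otimes N}\|P_\nu)\le6R_0\,\mathrm{KL}(\nu\|\pi^{\otimes N}).$$

*Proof.* First let $N=1$. By symmetry assume that $\nu_+=\pi_++t$ with $t\ge0$. For any distribution $M$ with $tM\le\pi_-P_-$, define a coupling $\Gamma$ of $\nu$ and $Q$ by

$$\Gamma(+,\cdot)=\pi_+P_++tM,\qquad\Gamma(-,\cdot)=\pi_-P_--tM.$$

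Its *cost* is its KL divergence from the law $(z,w)\mapsto\nu_zP_z(w)$.

For $M=P_-$, the cost is $\nu_+\mathrm{KL}\big(P_++\frac t{\nu_+}(P_--P_+)\,\|\,P_+\big)$. This is at most $4t^2\chi^2(P_-\|P_+)$. By convexity it is also at most $t\,\mathrm{KL}(P_-\|P_+)$, which is at most $8t^2\mathrm{KL}(P_-\|P_+)/\gamma$ when $t\ge\gamma/8$.

When $t<\gamma/8$ we may instead take $M=\min(P_+,P_-)/\gamma$. Bounding KL by $\chi^2$, the cost is then at most $\sum_\pm t^2\chi^2(M\|P_\pm)/\nu_\pm\le12t^2/\gamma$.

So some coupling costs at most $12R_0t^2$. By Pinsker's inequality this is at most $6R_0\mathrm{KL}(\nu\|\pi)$.

For general $N$, draw the pairs $(z_j,w_j)$ in order, using this coupling for $\nu(\cdot\mid z_{<j})$. Then $z\sim\nu$. Each $w_j$ has law $Q$ given the past, so $w\sim Q^{\otimes N}$. By the chain rule, the divergence of this joint law from $\nu(z)\prod_jP_{z_j}(w_j)$ is at most $6R_0\mathrm{KL}(\nu\|\pi^{\otimes N})$. Forgetting $z$ can only decrease it. □

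*Proof of Theorem 1.* Suppose that the conclusion fails. After passing to a subsequence, and replacing $f$ by $-f$ if needed, we have $\Pr[f=y]\ge2\eta$ for a constant $\eta>0$. Define

$$\mathcal B=\{\mathbf E[F\mid y,x]\le n^{-c_0/4}\}.$$

Outside $\mathcal B$, Lemma 3 and Chebyshev's inequality give $\Pr[F=0\mid y,x]\le n^{-c_0/2}$. Hence

$$\Pr[\mathcal B]\ge\eta,\qquad\Pr[\mathcal B,\ f_i\ne y_i]\le n^{-c_0/4}.\tag{5}$$

We show that the last probability is at least $n^{-o(1)}$, which is a contradiction. In both cases $\zeta=o(1)$, so $\|x\|^2\le2n$ with high probability.

*Case 1.* Here $\tau^2=\kappa_{L-1}m/n\le n^{-\varepsilon}$. Given $(\mathcal I,x)$, the pairs formed by $y_j$ and column $j$ are independent. If $y_j$ has conditional law $(\alpha_+,\alpha_-)$ and $|S|\le2m$, the squared maximal correlation of its pair is

$$\sum\frac{\alpha_+\alpha_-(P_+-P_-)^2}{\alpha_+P_++\alpha_-P_-}\le\chi^2(P_+\|P_-)\le C\tau.$$

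Given $(\mathcal I,x)$, the event $\mathcal B$ depends only on the labels, and $f_i\ne y_i$ depends only on the columns. By Lemma 2(2) their conditional covariance is $O(\sqrt\tau)$. Lemmas 1, 4 and 5 now give

$$\Pr[\mathcal B,\ f_i\ne y_i]\ge\mathbf E\big[\Pr[\mathcal B\mid x]\Pr[f_i\ne y_i\mid x]\big]-n^{-c}\ge(\eta-o(1))n^{-o(1)}-n^{-c}.$$

This contradicts (5).

*Case 2.* We compare $\mathcal I$ with the data $\bar{\mathcal I}$ obtained by flipping all its labels. The two have the same law. Let $\mathcal P$ and $\bar{\mathcal P}$ be the laws of $(\mathcal I,x)$ and $(\bar{\mathcal I},x)$.

Under both laws, the features are independent given the inner data. A feature in the ball contributes $2\zeta^2$ to $\mathrm{KL}(\mathcal P\|\bar{\mathcal P})$. By convexity, a feature in $U$ contributes at most $2\zeta^2|\bar\pi|$. Hence $\mathrm{KL}(\mathcal P\|\bar{\mathcal P})\le C\zeta^2m$. The hypothesis and (1) give $\zeta^2m\lambda\le s\tau=o(\log n)$. So $\mathcal P$ and $\bar{\mathcal P}$ are at total variation distance $o(1)$.

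Call a value $(\iota,x)$ of $(\mathcal I,x)$ *good* if

- $\Pr[\mathcal B\mid\mathcal I=\iota,x]\ge\eta/4$,
- $\|x\|^2\le2n$, and
- the levels around $i$ have the sizes and compositions stated in $\mathcal E_1$.

With probability at least $\eta/2$ we have $\Pr[\mathcal B\mid x]\ge\eta/2$. By Lemmas 1 and 4, the part of this event on which $(\mathcal I,x)$ is not good has probability $o(1)$. The total variation bound gives the same for $(\bar{\mathcal I},x)$. So both are good with probability at least $\eta/2-o(1)$.

Fix such a pair $(\iota,x),(\bar\iota,x)$, and define $\pi$ and $P_\pm$ from $\iota$. Then $\bar\pi=o(1)$. Let $\nu$ be the law of $y_U$ given $\iota,x,\mathcal B$, and let $\nu'$ be the law of $-y_U$ given $\bar\iota,x,\mathcal B$. In these two situations the columns have laws $P_\nu$ and $P_{\nu'}$.

Before conditioning on $\mathcal B$, the two label laws are $\pi^{\otimes U}$ tilted by $e^{\pm\zeta\langle z,x_U\rangle}$. The log-moment generating function of $\pi$ has second derivative at most $1$. Therefore

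$$\mathrm{KL}(\nu\|\pi^{\otimes U})\le\log\sum_z\frac{\nu(z)^2}{\pi^{\otimes U}(z)}\le2\log\frac4\eta+\zeta^2\|x\|^2\le Cs,$$

and the same holds for $\nu'$.

We claim that $R_0\le C(e^{(1+\delta)J}-1)$. We may assume that $\tau$ is bounded or tends to infinity. If it is bounded, then $R_0\le e^{C\tau}-1\le CJ$.

If $\tau\to\infty$, then $\mathrm{KL}(P_\pm\|P_\mp)\le C\tau$. Let $t^*\in(0,1)$ minimize $\Psi$ in (3), so that $\Psi(t^*)=-J+o(\tau)$. Under the law proportional to $P_+^{t^*}P_-^{1-t^*}$, the variable $\Lambda=\log(P_+/P_-)$ has mean $0$ and variance $\Psi''(t^*)\le C\tau$. Since $\min(P_+,P_-)\ge P_+^{t^*}P_-^{1-t^*}e^{-|\Lambda|}$, Jensen's inequality gives $\gamma\ge\exp(\Psi(t^*)-C\sqrt\tau)$. Thus $R_0\le e^{(1+o(1))J}$, and the claim follows.

By Lemma 6 and the hypothesis, $\mathrm{KL}(Q^{\otimes U}\|P_\nu)$ and $\mathrm{KL}(Q^{\otimes U}\|P_{\nu'})$ are $o(\log n)$. In the two situations $f_i$ is the same function of the columns, but $y_i$ has opposite values. So one of the two error events has $Q^{\otimes U}$-probability at least $1/2$. For any laws $Q',P$ and any event $E$,

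$$\mathrm{KL}(Q'\|P)\ge Q'(E)\log\frac1{P(E)}-\log2.$$

That error event therefore has probability at least $n^{-o(1)}$ in its own situation.

Writing $G(\iota,x)=\Pr[\mathcal B,f_i\ne y_i\mid\mathcal I=\iota,x]$, we have shown that $G(\iota,x)+G(\bar\iota,x)\ge n^{-o(1)}$, uniformly over good pairs. Hence

$$2\Pr[\mathcal B,\ f_i\ne y_i]\ge\int\big(G(\iota,x)+G(\bar\iota,x)\big)\,d\min(\mathcal P,\bar{\mathcal P})\ge(\eta/2-o(1))\,n^{-o(1)}.$$

This contradicts (5). □

## 5 Regime where a network matches community detection

The next result matches both cases of Theorem 1. Each node first works out which nodes in its $r$-ball belong to its own class. This is the information that $r$ oracle layers would provide.

**Theorem 2.** *Under Assumption 1, there are depth-$L$ classifiers with the following guarantees, each holding with probability $1-o(1)$.*

1. *Let $0\le r\le L-1$. If $r=0$ or $\kappa_r\to\infty$, and $\zeta^2\min(K_r,n)=\omega(\log n)$, the classifier perfectly classifies the nodes. It runs in polynomial time if $r=0$ or $\kappa_r\ge\log^4n$.*
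2. *If $J\to\infty$ and $s\,e^{(1-\delta)J}\ge\log n$ for some fixed $\delta\in(0,1)$, a polynomial-time classifier recovers the partition. It perfectly classifies the nodes if also $n\zeta^2\to\infty$.*

*Proof.* Fix a small constant $a>0$. Partition $[n]$ by index into $V_0,V_1,V_2$, with $|V_1|=|V_2|=\lfloor an\rfloor$. We describe the computation at a node $i$, which first moves itself into $V_0$. Every failure probability below is $O(n^{-3})$, so a union bound over $i$ applies. In case 2 we take $r=L-1$, and then $\kappa_r=\tau\lambda\ge\log^4n$.

We repeatedly use the median trick. If each of $N$ independent trials fails with probability $o(1)$, then a third or more of them fail with probability $e^{-\omega(N)}$.

*Step 1: samples available to node $i$.* Let $A_0$ be the restriction of $A$ to $V_0$, and let $\Delta_0=\rho|V_0|$. Condition on $y$ and $A_0$. By Lemma 1 we may assume that $\mathcal E$ holds for $A_0$.

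Let $S$ now denote the ball of radius $r$ around $i$ in this graph, so $|S|=(1+o(1))\Delta_0^r$. Put $k=L-1-r$. Let $W$ consist of the rows of $A_0^k/(\theta\Delta_0)^k$ indexed by $S$, and let $\tilde y=Wy_{V_0}$. By $\mathcal E_3$ and $\mathcal E_4$,

$$\tilde y_u=(1+o(1))y_u\quad(u\in S),\qquad\|W\|^2\le C\lambda^{-k}.$$

For $j\notin V_0$, define $Z_j\in\mathbb R^{V_0}$ by $Z_{uj}=(a_{uj}-\rho)/(\rho\theta)$. These entries are independent, with mean $y_uy_j$ and variance at most $2n/\lambda$. Let $Z_j^{(2)}$ be $Z_jZ_j^T$ with its diagonal replaced by ones, and put

$$Y_j=WZ_j,\qquad M_j=WZ_j^{(2)}W^T.$$

Node $i$ can compute both, because the rows of $W$ are supported in $B_{L-1}(i)$. With $v=n/\lambda^{L-r}$, we have

$$\mathbf EY_j=y_j\tilde y,\qquad\operatorname{Cov}(Y_j)\preceq CvI,\qquad\mathbf EM_j=\tilde y\tilde y^T.$$

For unit vectors $b,b'$, put $\alpha=W^Tb$, $\alpha'=W^Tb'$ and $e_u=Z_{uj}-y_uy_j$. Then

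$$b^T(M_j-\tilde y\tilde y^T)b'=\sum_{u\ne u'}\alpha_u\alpha'_{u'}e_ue_{u'}+y_j\sum_ue_u\big(\alpha_u\langle b',\tilde y\rangle+\alpha'_u\langle b,\tilde y\rangle-2\alpha_u\alpha'_uy_u\big).$$

The two sums have variance at most $Cv^2$ and $Cv|S|$. Since $v^2=n\Delta^r/\kappa_r$ and $v\le n/\lambda$,

$$\operatorname{Var}(b^TM_jb')\le Cn|S|\,(1/\kappa_r+1/\lambda).\tag{6}$$

Finally, let $b_0$ be the unit vector along the $i$-th column of $(\theta A_0)^r$, which is supported on $S$. By $\mathcal E_3$ for the power $L-1$ and by $\mathcal E_4$,

$$y_i\langle b_0,\tilde y\rangle\ge c\lambda^{r/2}.\tag{7}$$

*Step 2: clustering the ball.* Using only the columns in $V_1$, we find $\hat b\in\{\pm1\}^S$ that agrees with $y_iy_S$ on all but $o(|S|)$ nodes. For $r=0$, take $\hat b=1$. Now let $r\ge1$.

Suppose first that $\kappa_r\ge\log^4n$. Run $\lceil\log_2n\rceil$ steps of normalized power iteration from $b_0$. Each step uses the average $\bar M$ of $M_j$ over a fresh batch of $\Theta(n/\log^2n)$ columns.

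Put $b_*=y_i\tilde y/\|\tilde y\|$ and $E=(\bar M-\tilde y\tilde y^T)/\|\tilde y\|^2$. Suppose that the current unit vector $b$ has correlation $t=\langle b,b_*\rangle\ge|S|^{-1/2}$. This holds at the start by (7). By (6),

$$\mathbf E\|Eb\|^2\le\frac C{\log^2n},\qquad\mathbf E\langle b_*,Eb\rangle^2\le\frac{Ct^2}{\log^2n}.$$

Let $\epsilon_n=\log^{-1/4}n$. Except with probability $C\log^{-3/2}n$, we have $\|Eb\|\le\epsilon_n$ and $|\langle b_*,Eb\rangle|\le\epsilon_nt$. The next vector is proportional to $tb_*+Eb$, so its correlation is at least $(1-\epsilon_n)t/(t+\epsilon_n)$. This is at least $2t$ if $t<\sqrt{\epsilon_n}$, and it is $1-o(1)$ otherwise.

With probability $1-o(1)$, the final correlation is therefore $1-o(1)$. The signs of the final vector then have $o(|S|)$ errors. Repeat this $\lceil\log n\rceil$ times on disjoint batches, and let $\hat b$ be the coordinatewise majority. By the median trick, two thirds of the runs succeed. A wrong coordinate of $\hat b$ is then wrong in successful runs that make up at least a sixth of all runs. So $\hat b$ has $o(|S|)$ errors.

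If we only know that $\kappa_r\to\infty$, we search exhaustively. Split half of $V_1$ into $|S|$ batches. For $b\in\{\pm1\}^S$, the batch average of $b^TM_jb/|S|^2$ has mean $\langle b,\tilde y\rangle^2/|S|^2$, and variance $o(1)$ by (6). With probability $1-e^{-\omega(|S|)}$, the median over batches is within $o(1)$ of this mean for all $2^{|S|}$ vectors. A maximizer $b$ of the median thus agrees with $y_S$ or $-y_S$ on all but $o(|S|)$ nodes.

To orient $b$, split the other half of $V_1$ into $\lceil\log n\rceil$ batches and average $b^TM_jb_0/|S|$ in each. The mean is $\langle b,\tilde y\rangle\langle b_0,\tilde y\rangle/|S|$. Its square is at least $c\lambda$ by (7), and the variance is $o(\log n)$ by (6). Multiplying $b$ by the sign of the median gives $\hat b$.

*Step 3: the vote in case 1.* Given also $\hat b$, the variables $\langle\hat b,Y_j\rangle x_j$ for $j\in V_2$ are independent. They have mean $(1+o(1))\zeta|S|y_i$ and second moment at most $C(v|S|+|S|^2)(1+\zeta^2)$. Split $V_2$ into $\lceil\log n\rceil$ batches. For a batch average, the ratio of the variance to the squared mean is at most

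$$C\log n\,\Big(\frac1{K_r}+\frac1n\Big)\Big(1+\frac1{\zeta^2}\Big)=o(1).$$

The sign of the median is therefore $y_i$, and we output it.

*Step 4: the vote in case 2.* Let $\varphi(1)=\log(p/q)$ and $\varphi(0)=\log((1-p)/(1-q))$. For $j\in V_2$, estimate $y_iy_j$ by the sign $\hat z_j$ of

$$\Lambda_j=\sum_{u\in S}\hat b_u\varphi(a_{uj}).$$

If $y_iy_j=-1$, then for $t\in[0,1]$,

$$\log\mathbf Ee^{t\Lambda_j}=|S|\big(w_+\psi(t)+w_-\psi(1-t)\big)+o(\tau).$$

This uses $\mathcal E_1$, and the fact that each of the $o(m)$ errors of $\hat b$ contributes $O(\lambda/n)$ by (1). If $y_iy_j=1$, the same formula holds for $\log\mathbf Ee^{-(1-t)\Lambda_j}$.

Choose $a$ so that $(1-2a)^{L-1}\ge1-\delta/4$. Then the $\hat z_j$ are wrong independently, each with probability at most $e^{-(1-\delta/2)J}$. By a Chernoff bound, fewer than $N_0=C(ne^{-(1-\delta/2)J}+\log n)$ of them are wrong.

Output $f_i=\operatorname{sign}\sum_{j\in V_2}\hat z_jx_j$. Let $T=\sum_jy_jx_j$, summed over the original set $V_2$, so that $T$ does not depend on $i$. The set of wrong estimates is independent of the Gaussian noise $g$. Allowing also for the missing term $j=i$, a Gaussian tail bound gives

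$$\Big|y_i\sum_j\hat z_jx_j-T\Big|\le C\zeta N_0+C\sqrt{N_0\log n}=o(\sqrt{ns}).$$

The last step uses $N_0=o(n)$ and $N_0\log n\le Cnse^{-\delta J/2}+C\log^2n$.

Since $T\sim N(\zeta\lfloor an\rfloor,\lfloor an\rfloor)$, with high probability $|T|$ exceeds this bound. Then $f_i=y_i\operatorname{sign}(T)$ for every $i$. If $n\zeta^2\to\infty$, then also $T>0$ with high probability. □

**Remark 1.** *These classifiers make little use of their access to all of $\mathbf X$. All nodes beyond distance $L$ from $i$ have the same empty column. Their features enter only through the sum of the input features over each batch, which is the same kind of information needed to center the input.*

The second cases of Theorems 1 and 2 answer our first question.

**Corollary 1.** *Suppose that Assumption 1 holds and $n\zeta^2=O(1)$, for example $\boldsymbol\mu=0$. Fix $\delta>0$.*

1. *If $J\ge(1+\delta)\log\log n$, a polynomial-time depth-$L$ classifier recovers the partition with probability $1-o(1)$.*
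2. *If $J\le(1-\delta)\log\log n$, every depth-$L$ classifier recovers it with probability $o(1)$.*

For $p/q\to1$ the threshold is

$$|\sqrt p-\sqrt q|=\sqrt{\frac{2\log\log n}{\Delta^{L-1}}},$$

whereas global community detection has threshold $\sqrt{2\log n/n}$ (Abbe, 2018). For two layers our threshold reads $|p-q|=\sqrt{8\log\log n/n}$.

## 6 MESSAGE PASSING VS GCN

We say that the threshold for $\zeta^2$ *has order* $t_n$ if perfect classification is achievable with high probability when $\zeta^2=\omega(t_n)$, while recovering the partition fails with high probability when $\zeta^2=o(t_n)$.

**Corollary 2.** *Suppose that Assumption 1 holds, $K_{L-1}=O(n)$, and each of $\kappa_1,\dots,\kappa_{L-1}$ tends to $0$ or to $\infty$. Let $r^*$ be the largest $r\ge1$ with $\kappa_r\to\infty$, and let $r^*=0$ if there is none. Then the threshold for $\zeta^2$ over all depth-$L$ classifiers has order $\log n/K_{r^*}$.*

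*Proof.* Theorem 2(1) gives the positive half. For $r^*\le L-2$, the negative half is Theorem 1(1). For $r^*=L-1$ it is Theorem 1(2), since $\tau=O(1)$ gives $s(e^{2J}-1)\le C(1+\zeta^2K_{L-1})$. □

### 6.1 Regime where no network is better than GCN

A *linear GCN* computes $h=P(A)\Pi x$ from the centered features and then thresholds $h$. Here $P$ is a nonzero polynomial of degree at most $L$ whose coefficients may depend on the graph.

**Proposition 1.** *Suppose that Assumption 1 holds and $\lambda^L\le n^{1-\varepsilon}$. Then the threshold for $\zeta^2$ over linear GCNs has order $\log n/\lambda^L$.*

*Proof.* Work on $\mathcal E$. For $k\le L-1$, the rows of $A^k\Pi$ have norm at most $C\Delta^{k/2}$ by $\mathcal E_4$. For $k=L$, let $b$ be a column of $A^{L-1}$. Then

$$\|\Pi Ab\|\le\rho|\theta|\sqrt n\,|\langle y,b\rangle|+\|Rb\|\le C\Delta^{L/2}\big(\sqrt{\lambda^L/n}+1\big)\le C\Delta^{L/2}.$$

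By $\mathcal E_3$, entry $u$ of $(\operatorname{sign}(\theta)A/\sqrt\Delta)^L\Pi x$ is Gaussian with mean $(1+o(1))\zeta\lambda^{L/2}y_u$ and bounded variance. A union bound proves the positive half.

For the negative half, scale $P$ so that $P(A)=\sum_k\alpha_k(A/\sqrt\Delta)^k$ with $\max_k|\alpha_k|=1$. Let $M=P(A)\Pi$. Its rows have norm at most $C$, and $\|\zeta My\|_\infty\le C\zeta\lambda^{L/2}=o(\sqrt{\log n})$. We need two more bounds.

First, $\|M\|^2\le Cn^{1-\varepsilon}$. To see this, write $A=\Delta ee^T+A'$ with $e=\mathbf 1/\sqrt n$. By $\mathcal E_2$, $\|A'\|\le C|\theta|\Delta$ and $\|A'e\|\le C\sqrt\Delta$. Every nonzero word of $A^k\Pi$ other than $A'^k\Pi$ contains the factor $e^TA'$. Hence $\|A^k\Pi\|^2\le C\Delta^k(\lambda^k+\Delta^{k-1})$, which gives the bound.

Second, $\|M\|_F^2\ge cn$ with high probability. The entries of $R/\sqrt\Delta$ are uniformly $o(1)$, their variances are $O(1/n)$, and the variances in each row sum to $1+o(1)$. So the spectral distribution of $R/\sqrt\Delta$ converges to the semicircle law (Götze et al., 2015), and so does that of its rank-two perturbation $A/\sqrt\Delta$. Fix $L+1$ disjoint closed intervals in $(-2,2)$. Each contains at least $cn$ eigenvalues. By Lagrange interpolation, $|\sum_k\alpha_kz^k|\ge c$ throughout one of them. Since $\Pi$ has corank one, the bound follows.

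Consequently one class contains $\Omega(n)$ rows of norm at least some constant $c_1>0$. Each row $M_u$ satisfies $\sum_{u'}\langle M_u,M_{u'}\rangle^2\le Cn^{1-\varepsilon}$, so it has inner product above $c_1^2/2$ with at most $Cn^{1-\varepsilon}$ rows. A greedy choice gives $n^{\varepsilon/2}$ rows in that class at mutual distance at least $c_1$.

By Sudakov minoration and Gaussian concentration (Vershynin, 2018), with high probability this class contains a value of $h$ above $c\sqrt{\log n}$ and a value below $-c\sqrt{\log n}$. A fixed node of the other class has $|h_u|=o(\sqrt{\log n})$ with high probability. So no threshold separates the classes. □

If $r^*=0$, then $\lambda^{2L-1}\le n\kappa_1\le n$. Thus $\lambda^L\le n^{2/3}$ and Proposition 1 applies. In this regime linear GCN is optimal in order among all depth-$L$ networks, whether or not their attention is Lipschitz.

### 6.2 Regime where a network is better than GCN

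When Corollary 2 and Proposition 1 both apply, the best network needs a distance between the means that is smaller than that of linear GCN by the factor

$$\sqrt{K_0/K_{r^*}}=\Big(\frac{|p-q|}{p+q}\Big)^{r^*}.$$

For one oracle attention layer, Anonymous (2022) found the factor $|p-q|/(p+q)$. So the best network recovers the benefit of exactly $r^*$ oracle layers.

Let $\Delta=n^\alpha$ and $\lambda=n^\beta$ with $0<\beta<\alpha$. Then $\kappa_r$ crosses $1$ at $\beta=(1-r\alpha)/(2(L-r))$. If $1/(L+1)<\alpha<1/L$, these values increase with $r$ and lie below $\alpha$, so all $L-1$ jumps occur. For $L=3$ and $\Delta=n^{0.3}$, the thresholds for $\zeta^2/\log n$ are as follows.

| Graph signal | $r^*$ | Best depth-3 network | Linear GCN |
|---|---|---|---|
| $0<\beta<0.175$ | 0 | $n^{-3\beta}$ | $n^{-3\beta}$ |
| $0.175<\beta<0.2$ | 1 | $n^{-0.3-2\beta}$ | $n^{-3\beta}$ |
| $0.2<\beta<0.3$ | 2 | $n^{-0.6-\beta}$ | $n^{-3\beta}$ |

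On denser graphs the features can become unnecessary. For $L=2$, $\Delta=n^{0.8}$ and $\lambda=n^{0.3}$, Corollary 1 recovers the partition with $\boldsymbol\mu=0$. Every two-layer linear GCN fails there when $\zeta^2=o(n^{-0.6}\log n)$.

## 7 Conclusion and limitations of our work

Under Assumption 1, the best network of fixed depth passes through up to three regimes as the graph signal grows. At first it is no better than linear convolution. Then cycles in the receptive field let it obtain the gain of oracle attention for more and more layers. Once $J$ exceeds $\log\log n$, it matches community detection without any signal in the features.

Our analysis has the following limitations.

- The constant in Corollary 1 is sharp, but the staircase is determined only in order.
- We do not resolve the windows $\kappa_r=\Theta(1)$, the boundary $\Delta^{L-1}=n^{1\pm o(1)}$, or growing depth.
- The classifiers of Theorem 2 know the model parameters and use node indices and wide messages. They search exhaustively when $\kappa_r$ diverges but is below $\log^4n$. We do not claim that a narrow GAT, or one trained by gradient descent, attains these thresholds.
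- Theorem 1 does not cover networks that receive labels from the same graph, global pooling of hidden states, or globally computed graph encodings.
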